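# Reaching a Steady State with a Nonsmooth, Nonconvex Technology and Linear Utility: A Sharp Time Bound and the Case of Stationary Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the discounted one-sector growth model with linear utility, bounded capital, a nondecreasing and upper semicontinuous production function, and possibly irreversible investment. In the deterministic case with strict depreciation, an optimal path that does not converge to zero is known to be confined to steady states after finitely many periods. We show that it spends at most $2n-1$ periods outside the set of steady states, where $n$ is the least number of periods in which its destination can feasibly be reached. For every $n$ and every discount factor, a smooth technology attains this bound. We then allow arbitrary stationary shocks. Almost surely, each of the least and greatest optimal paths either coincides with a stationary optimal path after finitely many periods, or approaches the boundary of the feasible set in time average. With reversible investment, the second case implies that capital tends to zero in time average. If output net of undepreciated capital is strictly increasing, then the optimal path from a given stock is unique for all but countably many discount factors, so that these results cover every optimal path.

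**Keywords:** Nonconvex technology; linear utility; most rapid approach; stationary shocks; finite-time convergence; extinction.

## 1 Introduction

Growth models with a linear objective describe a risk-neutral owner of a renewable resource, or a firm that pays dividends out of its own revenue. In such applications, thresholds and fixed costs make the technology nonconvex and often discontinuous, and output is usually exposed to shocks. This paper asks how long optimal paths take to reach a steady state in this setting, and whether they still reach one in finite time when the technology is random.

The deterministic theory began with the S-shaped technologies of Clark (1971) and Majumdar and Mitra (1983). For concave utility and a continuous increasing technology, Mitra and Ray (1984) proved asymptotic convergence to the set of steady states. The closest work to ours is Kamihigashi and Roy (2004, 2006), henceforth KR, who allow discontinuities and irreversible investment.¹ Their Proposition 4.2 states that, with linear utility, an optimal path either converges to zero or stays among steady states from some date on. It gives no estimate of the length of the transition. Hung, Le Van, and Michel (2009) examine in detail the case in which two concave techniques are combined.

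A natural benchmark is the most rapid approach path of Spence and Starrett (1975). In continuous time, Sethi (1977) gives conditions under which the optimal path is a most rapid approach to one of several steady states. In discrete time this can fail, since it may pay to slow down in order to land on productive intermediate stocks. Our first result determines the worst possible delay. If the destination of a deterministic optimal path can be reached in $n$ periods, the path spends at most $2n-1$ periods outside the set of steady states. The bound is attained for every $n$ and every discount factor. It yields KR's Proposition 4.2 together with an optimal estimate.

Under uncertainty, finite-time convergence is familiar for concave models with independent shocks, where a constant escapement policy is optimal (Reed, 1979). Stability results for nonconvex models typically use strictly concave utility and shocks with a density (e.g., Nishimura, Rudnicki, and Stachurski, 2006). General results on monotone economies use a splitting condition (e.g., Foss, Shneer, Thomas, and Worrall, 2018). In both cases the conclusion is convergence in distribution.

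Our second result assumes only stationarity of the shocks, and its conclusion holds history by history. Almost surely, each of the least and greatest optimal paths either becomes *exactly equal* to a stationary optimal path, or approaches the boundary of the feasible set in time average. With reversible investment, such a path therefore either merges with a stationary optimal path or becomes extinct in time average. We use no concavity, continuity, ergodicity, density, or splitting condition. The idea is that, with linear utility, a choice well inside the feasible set must belong to a finite set that depends only on the current shock. Three examples show that this dichotomy fails in general for ordinary extinction, for irreversible investment, and for arbitrary optimal paths. To our knowledge, neither of the two results has appeared before.

Section 2 sets out the model, and Section 3 collects the tools. Section 4 proves the deterministic bound and its sharpness. Section 5 treats stationary shocks, and Section 6 presents the examples.

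¹ Numbered results of KR refer to the 2004 version.

## 2 The Model

The planner solves

$$\max\ E\sum_{t=0}^\infty\delta^tc_t\tag{2.1}$$

$$\text{s.t.}\quad c_t+x_{t+1}=f(x_t,z_t),\quad c_t\ge0,\quad x_{t+1}\ge r(x_t,z_t),\quad x_0\text{ given}.\tag{2.2}$$

Here $c_t$ is consumption, $x_t\in X=[0,b]$ is capital, and $z_t$ is a shock. The function $f$ gives output, and $r$ gives the capital that cannot be consumed. Investment is *reversible* if $r\equiv0$. The following assumptions hold in all sections.

**Assumption 2.1.** $\delta\in(0,1)$.

**Assumption 2.2.** $\{z_t\}_{t\in\mathbb Z}$ is a stationary Markov process with transition kernel $Q$ on a standard Borel space $Z$.

**Assumption 2.3.** The functions $f,r:X\times Z\to X$ are Borel. For each $z$: (i) $f(\cdot,z)$ is nondecreasing and upper semicontinuous, with $f(0,z)=0$; (ii) $r(\cdot,z)$ is nondecreasing and lower semicontinuous, with $r(x,z)\le\min\{x,f(x,z)\}$.

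The Markov property is no restriction, since the history of any stationary process is a stationary Markov process. We take $\{z_t\}$ to be the coordinate process on $\Omega=Z^{\mathbb Z}$, with shift $\theta$ and $\mathcal F_t=\sigma(z_u:u\le t)$. Write $F(x,z)=[r(x,z),f(x,z)]$.

A path $\{x_t\}$ is *feasible* if each $x_t$ is $\mathcal F_{t-1}$-measurable and $x_{t+1}\in F(x_t,z_t)$ almost surely (a.s.). It is *optimal* if it attains the maximum in (2.1) among feasible paths with the same $x_0$. A *steady state* is an $\mathcal F_{-1}$-measurable function $s:\Omega\to X$ such that the path $\{s\circ\theta^t\}_{t\ge0}$ is optimal.

The model is *deterministic* if $Z$ is a singleton. We then omit $z$. In this case a steady state is a stock from which the constant path is optimal, and $S$ denotes the set of such stocks.

**Remark 2.1.** KR's model is a deterministic special case. They assume that $f(x)<x$ for large $x$, so it suffices to choose $b$ large and greater than $x_0$. They also assume that $f$ is strictly increasing and that $r(x)<f(x)$ for $x>0$. We do not maintain these two conditions.

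## 3 Useful Properties

### 3.1 The Value Function and Extremal Paths

Measurability questions are settled by the following fact (Kechris, 1995, Theorem 18.18). If $Y$ is a standard Borel space and a Borel subset of $Y\times X$ has compact sections in $X$, then its projection on $Y$ is Borel. In particular, the least and greatest points of nonempty sections are Borel functions on $Y$. Finite sections can be enumerated in increasing order by Borel functions, by repeatedly removing the least point.

Let $\mathcal U$ be the set of bounded Borel functions on $X\times Z$ that are upper semicontinuous in $x$.

**Lemma 3.1.** *Let $w\in\mathcal U$. The maximum of $w(\cdot,z)$ over $[p,q]\subset X$, and the least and greatest maximizers, are Borel functions of $(p,q,z)$.*

*Proof.* The set where the maximum is at least $\alpha$ is the projection of $\{(p,q,z,y):p\le y\le q,\ w(y,z)\ge\alpha\}$, whose sections are compact. Thus the maximum is Borel. The set of maximizers then has a Borel graph and compact sections. □

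**Lemma 3.2.** *There is a unique $v\in\mathcal U$ such that*

$$v(x,z)=f(x,z)+\max_{y\in F(x,z)}\lambda(y,z),\qquad \lambda(y,z)=\delta\int v(y,z')\,Q(z,dz')-y.\tag{3.1}$$

*It satisfies $v\ge f-r\ge0$. Let $K(x,z)$ be the set of maximizers in (3.1). A feasible path is optimal iff $x_{t+1}\in K(x_t,z_t)$ a.s. for all $t$. Moreover, every feasible path satisfies*

$$E\sum_{t\ge n}\delta^{t-n}c_t\le Ev(x_n,z_n)\quad\text{for all }n,\tag{3.2}$$

*with equality if it is optimal.*

*Proof.* The right side of (3.1) maps $\mathcal U$ into itself, by Fatou's lemma, Lemma 3.1, and the closed graph of $F(\cdot,z)$. It is a contraction in the supremum norm and preserves nonnegativity. This gives $v\ge0$, and the choice $y=r(x,z)$ gives $v\ge f-r$. Along a feasible path,

$$v(x_t,z_t)=c_t+\delta E[v(x_{t+1},z_{t+1})\mid\mathcal F_t]+\ell_t,\tag{3.3}$$

where $\ell_t=\max_{F(x_t,z_t)}\lambda(\cdot,z_t)-\lambda(x_{t+1},z_t)\ge0$. By Lemma 3.1 there is a feasible path from $x_0$ with $\ell_t=0$ for all $t$. Taking expectations and discounted sums in (3.3) proves the remaining claims. □

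The function $\lambda$ is KR's *total gain function*. Their *partial gain function* becomes $\gamma(y,z)=\delta\int f(y,z')Q(z,dz')-y$. As in Spence and Starrett (1975) and KR (Lemma 3.2), regrouping terms gives

$$E\sum_{t\ge0}\delta^tc_t=Ef(x_0,z_0)+E\sum_{t\ge0}\delta^t\gamma(x_{t+1},z_t).\tag{3.4}$$

Let $\underline K=\min K$ and $\overline K=\max K$. Both are Borel by Lemma 3.1. The next lemma is standard (Topkis, 1978; KR, Lemma 3.5).

**Lemma 3.3.** *$\underline K$ and $\overline K$ are nondecreasing in $x$.*

*Proof.* Suppose that $x\le x'$, $y\in K(x,z)$, $y'\in K(x',z)$, and $y'<y$. Then $y$ and $y'$ both lie in $F(x,z)\cap F(x',z)$, so $\lambda(y,z)=\lambda(y',z)$. Hence $y'\in K(x,z)$ and $y\in K(x',z)$. This is impossible if $y=\underline K(x,z)$ or if $y'=\overline K(x',z)$. □

We call the two paths from $x_0$ generated by $\underline K$ and $\overline K$ *extremal*. By Lemmas 3.2 and 3.3, they are optimal, and every optimal path from $x_0$ lies between them a.s.

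### 3.2 Properties of the Deterministic Model

In this subsection the model is deterministic, and $g(x)=f(x)-x$. The first lemma extends KR's Lemma 4.5 to stocks that cannot be sustained.

**Lemma 3.4.** *If $y\in K(x)$, then*

$$\lambda(y)-\lambda(x)=(1-\delta)v(x)-g(x)\ge0,\tag{3.5}$$

*and this quantity is zero iff $x\in S$.*

*Proof.* The identity follows from $\lambda(y)=v(x)-f(x)$ and $\lambda(x)=\delta v(x)-x$. If $g(x)<0$, then $x\notin S$, and the quantity is positive because $v\ge0$. If $g(x)\ge0$, then $x\in F(x)$. Hence $\lambda(y)\ge\lambda(x)$, with equality iff $x\in K(x)$, that is, iff $x\in S$. □

KR (Lemma 3.6) show that a turning point of an optimal path is a steady state and can be skipped. We need the same conclusion for every point that can feasibly be skipped.

**Lemma 3.5.** *Let $y\in K(x)$ and $w\in K(y)$. (i) If $w\in F(x)$, then $y\in S$ and $w\in K(x)$. (ii) If $(y-x)(w-y)\le0$, then $w\in F(x)$.*

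*Proof.* If $w\in F(x)$, then $\lambda(w)\le\lambda(y)$. Lemma 3.4 gives $\lambda(w)=\lambda(y)$ and $y\in S$, and (i) follows. For (ii), if $x\le y$ and $w\le y$, then $r(x)\le r(y)\le w\le y\le f(x)$. If $x\ge y$ and $w\ge y$, then $r(x)\le y\le w\le f(y)\le f(x)$. □

## 4 Speed of Convergence

Throughout this section the model is deterministic. Let $N(x,y)$ be the least $n\ge1$ such that some feasible path from $x$ is at $y$ at date $n$. This number depends only on the technology.

**Proposition 4.1.** *For every optimal path $\{x_t\}$ and every $t\ge1$,*

$$\#\{u<t:x_u\notin S\}\le 2N(x_0,x_t)-1.\tag{4.1}$$

In particular, if the path first meets $S$ at date $\tau\ge1$, then $\tau\le2N(x_0,x_\tau)-1$. The bound also covers paths that pause at steady states, leave them, or change direction.

For the next result, let $r_+(x)=\lim_{y\downarrow x}r(y)$ for $x<b$, and $r_+(b)=r(b)$. We impose KR's strict depreciation condition:

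$$r_+(x)<x\quad\text{for all }x\in(0,b].\tag{4.2}$$

**Proposition 4.2.** *Assume (4.2). If an optimal path $\{x_t\}$ does not converge to zero, then there is $T\ge1$ such that $x_t$ is a positive steady state for all $t\ge T$. For any such $T$,*

$$\#\{u\ge0:x_u\notin S\}\le2\min_{t\ge T}N(x_0,x_t)-1.\tag{4.3}$$

The first sentence is KR's Proposition 4.2 under slightly weaker assumptions. The estimate (4.3) cannot be improved, even with smooth technologies and reversible investment.

**Proposition 4.3.** *For every $\delta\in(0,1)$ and $n\ge1$, there are $b$, $x_0$, and an infinitely differentiable $f$ with $f'>0$ such that, with $r\equiv0$, the optimal path from $x_0$ is unique, first meets $S$ at date $2n-1$, remains constant afterwards, and satisfies $N(x_0,x_{2n-1})=n$.*

### 4.1 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Let $n=N(x_0,x_t)$, and let $y_0=x_0,y_1,\dots,y_n=x_t$ be feasible. We shorten the list $x_0,\dots,x_t$, adapting the procedure in KR's Lemma 3.7. Whenever three consecutive terms $x,y,w$ satisfy $w\in F(x)$, delete $y$. By Lemma 3.5(i), only steady states are deleted, and each remaining term is still an optimal choice from its predecessor. The procedure ends with a list $u_0=x_0,\dots,u_L=x_t$ such that

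$$u_{j+1}\notin F(u_{j-1})\quad\text{for }1\le j<L.\tag{4.4}$$

The left side of (4.1) is at most $L$. Suppose that $L\ge2n$. By (4.4) and Lemma 3.5(ii), the list is strictly monotone.

If it is increasing, then $u_{j+1}>u_j\ge r(u_{j-1})$, so (4.4) gives $u_{j+1}>f(u_{j-1})$. Thus $u_{2k}\ge y_k$ implies

$$u_{2k+2}>f(u_{2k})\ge f(y_k)\ge y_{k+1}\qquad(0\le k<n).$$

By induction, $u_L\ge u_{2n}>y_n=u_L$, which is absurd.

If it is decreasing, then $u_{j+1}<u_j\le f(u_{j-1})$, so (4.4) gives $u_{j+1}<r(u_{j-1})$. The same induction, with $r$ in place of $f$, yields $u_L\le u_{2n}<y_n=u_L$. Hence $L\le2n-1$. □

*Proof of Proposition 4.2.* Since zero is absorbing, $x_t>0$ for all $t$. Take a subsequence $x_{t_k}\to\bar x>0$. By (4.2),

$$\limsup_k r(x_{t_k})\le r_+(\bar x)<\bar x.$$

By Lemma 3.4 and the boundedness of $\lambda$, the increments $\Delta_t=\lambda(x_{t+1})-\lambda(x_t)$ tend to zero. Substituting $v(x)\ge g(x)+x-r(x)$ into (3.5) gives

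$$\delta g(x_t)\ge(1-\delta)[x_t-r(x_t)]-\Delta_t.$$

Therefore $\liminf_kg(x_{t_k})>0$, that is, $\liminf_kf(x_{t_k})>\bar x$.

Fix $k$ with $r(x_{t_k})<\bar x<f(x_{t_k})$. Then $N(x_{t_k},x_{t_l})=1$ for all large $l$. By Proposition 4.1, applied to the path starting at date $t_k$, at most one date in $[t_k,t_l)$ is spent outside $S$. Letting $l\to\infty$ proves the existence of $T$. Now (4.3) follows from (4.1). □

### 4.2 Proof of Proposition 4.3

Let $L=2n-1$, and choose $\rho$ with $\delta^{-1/2}<\rho<\delta^{-n/L}$. Then $\rho<1/\delta<\rho^2$. Put $a_k=\rho^k$ for $0\le k\le L$. Choose $\sigma\in(0,1)$ so small that the intervals $I_k=[a_k-\sigma,a_k+\sigma]$ are disjoint and

$$(a_k+\sigma)/\delta<a_{k+2}-\sigma\quad\text{for }k\le L-2.\tag{4.5}$$

Choose $\eta>0$ with $\eta L\delta/(1-\delta)<1$.

Let $h\ge0$ be a smooth function that vanishes outside $\bigcup_kI_k$ and has $a_k$ as its unique maximizer on $I_k$, with $h(a_k)=1+\eta k$. Let $\psi$ be smooth and bounded on $\mathbb R_+$, with $\psi'>0$, $\psi(x)\le x$, and $\psi(x)=x$ on $[0,a_L+\sigma]$. Define

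$$f=(\psi+\epsilon h)/\delta,$$

where $\epsilon>0$ is so small that $f'>0$, and take $b>\sup f$. Then $\gamma\le\epsilon h$, with equality on $[0,a_L+\sigma]$.

The path $x_t^*=a_{\min\{t,L\}}$ is feasible, because $f(a_k)\ge a_k/\delta>\rho a_k$. Let $\{x_t\}$ be a different feasible path from $a_0$. Let $\tau\le\infty$ be the first date at which it lies outside $\bigcup_kI_k$.

Since $f(a_k+\sigma)=(a_k+\sigma)/\delta$, inequality (4.5) shows that before $\tau$ the path advances by at most one interval per period. Hence $\gamma(x_t)\le\gamma(x_t^*)$ for $t<\tau$, with equality only if $x_t=x_t^*$. If $\tau<\infty$, then

$$\sum_{t\ge\tau}\delta^{t-\tau}[\gamma(x_t)-\gamma(x_t^*)]\le-\epsilon+\epsilon\eta L\frac{\delta}{1-\delta}<0.$$

By (3.4), $\{x^*_t\}$ is the unique optimal path from $a_0$. Thus $a_L\in S$. None of $a_0,\dots,a_{L-1}$ is in $S$, since stopping there would give a second optimal path.

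Finally, the path $y_k=a_L^{k/n}$, $0\le k\le n$, grows by the factor $\rho^{L/n}<1/\delta$ and is therefore feasible. So $N(a_0,a_L)\le n$, and (4.1) gives the reverse inequality. □

## 5 Convergence under Stationary Shocks

We return to the general model. Let $i_t=x_{t+1}-r(x_t,z_t)$ be gross investment. Define the *slack* of a path by

$$m_t=\begin{cases}c_t&\text{if }r(x_t,z_t)=0,\\ \min\{c_t,i_t\}&\text{otherwise.}\end{cases}\tag{5.1}$$

Thus every stock in $X$ within distance $m_t$ of $x_{t+1}$ is a feasible choice at date $t$.

A sequence $\{a_t\}$ of nonnegative numbers *vanishes on average* if $T^{-1}\sum_{t<T}a_t\to0$. A path *merges* with a steady state $s$ at $\omega$ if $x_t(\omega)=s(\theta^t\omega)$ for all large $t$.

**Proposition 5.1.** *There is a countable family $\mathcal S$ of steady states such that the following holds for almost every $\omega$. For every $x_0\in X$ and each extremal path from $x_0$, either the path merges with a member of $\mathcal S$, or its slack vanishes on average.*

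With reversible investment, this leaves only the two possibilities found by KR, with extinction understood as a time average.

**Proposition 5.2.** *Let $r\equiv0$, and let $\{x_t\}$ be an extremal path from a given $x_0\in X$.*

*(i) Almost surely, either the path merges with a member of $\mathcal S$, or $x_t$ vanishes on average.*

*(ii) Suppose that there is $a\in(0,x_0]$ such that $f(a,z)\ge a$ and $\gamma(y,z)<\gamma(a,z)$ for all $y<a$ and all $z$. Then the path merges with a member of $\mathcal S$ a.s.*

*(iii) Suppose that the shocks are independent or that $Z$ is finite. Then a.s. either $x_t\to0$, or the path returns infinitely often to one and the same positive stock.*

The restriction to extremal paths matters only when the planner is indifferent between several choices. Under a mild condition, this is exceptional.

**Proposition 5.3.** *Suppose that $f(x,z)-r(x,z)$ is strictly increasing in $x$ for each $z$, and fix $x_0\in X$. For all but countably many $\delta$, the optimal path from $x_0$ is a.s. unique. For these $\delta$, the conclusions of Propositions 5.1 and 5.2 hold a.s., under their respective hypotheses, for every optimal path from $x_0$.*

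The condition holds if $r\equiv0$ and $f$ is strictly increasing. It also holds for the usual specification $r=(1-d)x$, $f=h(x,z)+(1-d)x$, with $h$ strictly increasing in $x$.

### 5.1 Proof of Proposition 5.1

We treat $\underline K$. For $\overline K$, replace "least maximizer" by "greatest maximizer." Put $\phi_t=\underline K(\cdot,z_t)$. For $u\le t$, put $\Phi_{u,t}=\phi_{t-1}\circ\cdots\circ\phi_u$, where $\Phi_{t,t}$ is the identity. A *trajectory* at $\omega$ is a sequence $\{x_t\}_{t\ge0}$ with $x_{t+1}=\phi_t(x_t)$.

Fix $\epsilon>0$ and $\eta\in(0,1)$. Let $A(z)$ be the set of $y\in X$ such that $y$ is the least maximizer of $\lambda(\cdot,z)$ on $X\cap[y-\epsilon,y+\epsilon]$. Put $A_t=A(z_{t-1})$ and $M=1+b/\epsilon$.

**Lemma 5.1.** *The correspondence $A$ has a Borel graph, and $\#A(z)\le M$. Along any trajectory, $m_t\ge\epsilon$ implies $x_{t+1}\in A_{t+1}$.*

*Proof.* The graph is Borel by Lemma 3.1. If two points of $A(z)$ were within distance $\epsilon$, each would lie in the other's interval. They would then have the same value of $\lambda(\cdot,z)$, and the larger could not be a least maximizer. This proves the bound. If $m_t\ge\epsilon$, the interval around $x_{t+1}$ is contained in $F(x_t,z_t)$, on which $x_{t+1}$ is the least maximizer. □

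It remains to show that frequent visits to these finite sets force merging. Coupling with a stationary solution is often proved by means of renovating events, on which the recursion forgets its initial state (Borovkov and Foss, 1992). We do not assume that such events exist. Instead we construct a finite invariant set from past shocks. Define

$$C_{t,j}=\Phi_{t-j,t}(A_{t-j}),\qquad \nu_t(y,k)=\#\{0\le j<k:y\in C_{t,j}\},$$

$$D_t=\{y\in X:\liminf_{k\to\infty}\nu_t(y,k)/k\ge\eta\}.$$

These sets, and the random sets defined below, have Borel graphs and finite sections by the facts recalled in Section 3.1. Those indexed by $t$ depend only on shocks before date $t$, and they equal the corresponding sets at date $0$ evaluated at $\theta^t\omega$.

**Lemma 5.2.** *$\#D_t\le M/\eta$ and $\phi_t(D_t)\subset D_{t+1}$.*

*Proof.* Since $\#C_{t,j}\le M$, we have $\sum_y\nu_t(y,k)\le Mk$. Hence any $d$ distinct points of $D_t$ give $d\eta\le M$. Since $\phi_t(C_{t,j})=C_{t+1,j+1}$, we have $\nu_{t+1}(\phi_t(y),k+1)\ge\nu_t(y,k)$, and the inclusion follows. □

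We shall use twice the following consequence of Birkhoff's ergodic theorem.

**Remark 5.1.** Let the events $E^k$ decrease to the empty set. The frequency of dates $t$ with $\theta^t\omega\in E^k$ converges a.s. to the conditional probability of $E^k$ given the invariant $\sigma$-field. These conditional probabilities decrease to zero a.s. Hence, for almost every $\omega$, the limiting frequency is less than $\eta$ for some $k$.

The counting of record dates in the next proof is the device of Pliss (1972).

**Lemma 5.3.** *For almost every $\omega$, every trajectory satisfying*

$$\limsup_{T\to\infty}T^{-1}\#\{t<T:x_t\in A_t\}>2\eta\tag{5.2}$$

*has $x_t\in D_t$ for some $t$.*

*Proof.* Let

$$B_t^k=\{y\in A_t:\nu_t(y,l)\ge\eta l\text{ for }l=1,\dots,k\},\qquad B_t=\bigcap_kB_t^k\subset D_t.$$

A decreasing sequence of finite sets is eventually constant, so the events $\{B_0^k\ne B_0\}$ decrease to the empty set. By Remark 5.1, for almost every $\omega$ we can fix $k$ such that the dates with $B_t^k\ne B_t$ have limiting frequency less than $\eta$.

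Take a trajectory satisfying (5.2). Let $e_t=1$ if $x_t\in A_t$, and $e_t=0$ otherwise. Put $G_T=\sum_{t<T}(e_t-\eta)$, with $G_0=0$. Call $t$ a *record* if $G_{t+1}>G_u$ for all $0\le u\le t$. The running maximum of $G$ rises only at records, and by less than one each time. Hence there are at least $G_T$ records before $T$. By (5.2), the records have upper frequency greater than $\eta$. So some record $t\ge k$ satisfies $B_t^k=B_t$.

For $0\le j\le t$, the equality $e_{t-j}=1$ implies $x_t\in C_{t,j}$. Therefore, for $l=1,\dots,k$,

$$\nu_t(x_t,l)\ge\sum_{j<l}e_{t-j}=\eta l+G_{t+1}-G_{t+1-l}>\eta l.$$

The case $l=1$ gives $x_t\in A_t$. Thus $x_t\in B_t^k=B_t\subset D_t$. □

The backward intersection in the next proof follows Moyal (2015), who generalizes the scheme of Loynes (1962).

**Lemma 5.4.** *There are at most $M/\eta$ steady states such that, for almost every $\omega$, every trajectory with $x_u\in D_u$ for some $u$ merges with one of them.*

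*Proof.* By Lemma 5.2, the finite sets $D_t^k=\Phi_{t-k,t}(D_{t-k})$ decrease in $k$. Let $H_t$ be their intersection, so that $H_t=D_t^k$ for large $k$. From $\phi_t(D_t^k)=D_{t+1}^{k+1}$ we obtain $\phi_t(H_t)=H_{t+1}$.

Thus $\#H_{t+1}\le\#H_t$. These two numbers have the same distribution, so they are a.s. equal. Then $\phi_t:H_t\to H_{t+1}$ is a bijection. By Lemma 3.3, it sends the $j$th smallest point of $H_t$ to the $j$th smallest point of $H_{t+1}$.

For $1\le j\le M/\eta$, let $s^j$ be the $j$th smallest point of $H_0$, or zero if $\#H_0<j$. Since $\phi_t(0)=0$, a.s.

$$s^j\circ\theta^{t+1}=\phi_t(s^j\circ\theta^t)\quad\text{for all }t.$$

Each $s^j$ is $\mathcal F_{-1}$-measurable, and hence is a steady state by Lemma 3.2.

Apply Remark 5.1 to the events $\{D_0^k\ne H_0\}$. For almost every $\omega$, there is $k$ such that $D_t^k=H_t$ for infinitely many $t\ge0$. If $x_u\in D_u$, then $x_t\in D_t^k$ for all $t\ge u+k$, by Lemma 5.2. So $x_t\in H_t$ for some $t$, and from then on the trajectory equals some $s^j\circ\theta^t$. □

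To finish the proof, let $\mathcal S$ consist of the steady states given by Lemma 5.4 for all rational $\epsilon,\eta$ and for both extremal policies. Discard the countably many null sets involved, none of which depends on the trajectory. Suppose that $m_t$ does not vanish on average. Since $m_t\le b$, there are rational $\epsilon,\eta$ such that the dates with $m_t\ge\epsilon$ have upper frequency greater than $2\eta$. Lemma 5.1 gives (5.2), and Lemmas 5.3 and 5.4 give merging. □

### 5.2 Proof of Proposition 5.2

Here $m_t=c_t$. Let $V_t=v(x_t,z_t)$. By Lemma 3.2, $V_t\ge f(x_t,z_t)\ge x_{t+1}$.

(i) By (3.3),

$$V_t-c_t-\delta V_{t+1}=\delta\big(E[V_{t+1}\mid\mathcal F_t]-V_{t+1}\big).$$

The right side is a bounded martingale difference sequence, so its averages tend to zero a.s. Hence $T^{-1}\sum_{t<T}[(1-\delta)V_t-c_t]\to0$ a.s. If $c_t$ vanishes on average, then so do $V_t$ and $x_t$. Proposition 5.1 now gives (i).

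(ii) Since $r\equiv0$, equation (3.1) shows that $v-f$ is nondecreasing in the stock. The same is then true of $\lambda-\gamma=\delta\int(v-f)\,dQ$. Thus $\lambda(y,z)<\lambda(a,z)$ for $y<a$. Since $a\in F(x,z)$ whenever $x\ge a$, induction gives $x_t\ge a$ for all $t$. The claim follows from (i).

(iii) If the shocks are independent, we may take $Q(z,\cdot)$ independent of $z$, and then $\lambda$ and $A$ do not depend on $z$. So under either hypothesis $\bigcup_zA(z)$ is finite for each $\epsilon$. If $\limsup_tc_t>0$, Lemma 5.1 shows that some stock is visited infinitely often. If that stock is zero, the path is eventually zero.

It remains to consider histories with $c_t\to0$. For $t\ge n$, iteration of (3.3) gives

$$(1-\delta)V_t\le E\Big[\sup_{u\ge n}c_u\ \Big|\ \mathcal F_t\Big].$$

By martingale convergence, the right side tends a.s. to $\sup_{u\ge n}c_u$ as $t\to\infty$. Letting $n\to\infty$, we get $V_t\to0$, and hence $x_t\to0$, for almost all such histories. □

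### 5.3 Proof of Proposition 5.3

We first show that $v$ is strictly increasing in $x$. Let $x<x'$ and $y\in F(x,z)$. The choice $y'=y+r(x',z)-r(x,z)\ge y$ is feasible from $x'$ and gives strictly more consumption. So the operator in (3.1) maps nondecreasing functions to strictly increasing ones. Its fixed point is therefore nondecreasing, and hence strictly increasing.

The next step is a comparison of discount factors in the spirit of Amir, Mirman, and Perkins (1991). Let $\delta<\delta'$. Let $x=\{x_t\}$ and $x'=\{x'_t\}$ be optimal from $x_0$ for $\delta$ and $\delta'$, respectively. By the monotonicity of $f$ and $r$, their datewise minimum $y$ and maximum $y'$ are feasible. Writing $c_t(\cdot)$ for consumption along a path, we have

$$d_t\equiv E[c_t(x)-c_t(y)]=E[c_t(y')-c_t(x')].$$

Let $v$ be the value function for $\delta$. By (3.2),

$$R_n\equiv\sum_{t\ge n}\delta^td_t\ge\delta^nE[v(x_n,z_n)-v(y_n,z_n)]\ge0.$$

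Put $q=\delta'/\delta>1$. The optimality of $x'$ and an absolutely convergent rearrangement give

$$0\ge\sum_{t\ge0}(\delta')^td_t=R_0+\sum_{n\ge1}(q^n-q^{n-1})R_n.$$

Thus every $R_n$ is zero. Since $v$ is strictly increasing, $x_n=y_n\le x'_n$ a.s. for all $n$.

Let $\underline J(\delta)$ and $\overline J(\delta)$ be the values of $\sum_t2^{-t}Ex_t$ along the least and greatest optimal paths. We have shown that $\overline J(\delta)\le\underline J(\delta')$ whenever $\delta<\delta'$. The open intervals $(\underline J(\delta),\overline J(\delta))$ are therefore disjoint, and only countably many are nonempty. For every other $\delta$, the two extremal paths agree a.s., and every optimal path equals them a.s. □

## 6 Limits of the Stochastic Results

Proposition 5.2(i) differs from its deterministic counterpart in three ways. It uses time averages, it assumes reversibility, and it concerns extremal paths. None of these restrictions can be dropped in general. In all three examples, $\delta=1/2$.

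**Example 6.1 (time averages).** Let the shocks be independent and equal to $4$ or $1/4$ with equal probabilities. Let $b=4$, $r\equiv0$, $f(x,z)=z\min\{x,1\}$, and $x_0=1$. Then $\gamma(y)=\frac{17}{16}\min\{y,1\}-y$ is strictly increasing on $[0,1]$ and strictly decreasing on $[1,4]$.

Define $x_{t+1}=\min\{1,z_tx_t\}$. By induction, every feasible path $\{y_t\}$ from $1$ satisfies $\min\{y_t,1\}\le x_t$. Hence $\gamma(y_t)\le\gamma(x_t)$, with equality only if $y_t=x_t$. By (3.4), $\{x_t\}$ is the unique optimal path.

The process $-\log_4x_t$ is a symmetric random walk on $\mathbb Z_+$ held at the origin when it would step below it, so it is null recurrent. Therefore, a.s., $x_t$ vanishes on average but equals $1$ infinitely often. If the path merged with a steady state $s$ with positive probability, the ergodic theorem would give $Es=0$, contrary to $x_t>0$. So a.s. the path neither merges with $s$ nor converges to zero.

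**Example 6.2 (irreversibility).** Let $Z=\{0,1\}$, with $z_{t+1}=1-z_t$ and $z_0$ uniform. Let $b=50$, $x_0=4$, $r(x,z)=x/4$, and

$$f(x,0)=\min\{8x,\ x/2+7\},\qquad f(x,1)=\min\{3x,\ x/2+25\}.$$

Put $p_0=22/31$ and $p_1=88/31$, so that $\delta p_0<1<\delta p_1$. Every feasible path satisfies

$$c_t+\delta p_1x_{t+1}\le p_0x_t+7\delta p_1\quad\text{if }z_t=0,\qquad c_t+\delta p_0x_{t+1}\le p_1x_t\quad\text{if }z_t=1.$$

The first inequality is an equality iff $c_t=0$ and $x_t\ge14/15$. The second is an equality iff $i_t=0$ and $x_t\le10$.

Consider the path that consumes nothing when $z_t=0$ and invests nothing when $z_t=1$. It stays in $[1,9]$, so it attains equality at all dates. Taking discounted sums shows that it is the unique optimal path. Its stocks at dates with $z_t=0$ follow $u\mapsto u/8+7/4$, starting from $4$ or $1$. They converge to $2$ without reaching it. Since $\theta^2\omega=\omega$ a.s., every stationary path repeats itself every two periods. So the optimal path is bounded away from zero but merges with no steady state. Its slack is identically zero, in agreement with Proposition 5.1.

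**Example 6.3 (ties).** Let the shocks be independent and uniform on $[0,1]$. Let $b=15$ and $r\equiv0$. Set $f(x,z)=x$ for $x<1$, and

$$f(x,z)=(x+5)/2+\mathbf 1\{x\ge1+z\}+4\cdot\mathbf 1\{x\ge4\}\quad\text{for }x\ge1.$$

Substitution in (3.1) verifies that

$$\lambda(y)=\begin{cases}-y/2,&0\le y<1,\\ 1,&1\le y\le2,\\ (10-3y)/4,&2<y<4,\\ (18-3y)/4,&4\le y\le15.\end{cases}$$

Thus $K(x,z)=[1,2]$ if $1\le x<1+z$, and $K(x,z)=\{4\}$ if $x\ge1+z$.

Consider the optimal path that equals $1+2^{-t-2}$ up to the first date with $z_t\le2^{-t-2}$, and equals $4$ afterwards. With probability at least $1/2$ that date never arrives. In that event, $x_t\in(1,2]$ and $c_t\ge1$ for all $t$.

Now let $s$ be any steady state. Since $4$ is absorbing, stationarity gives

$$0=P(s\ne4,\ s\circ\theta=4)\ge E[(s-1)\mathbf 1\{1<s\le2\}].$$

So $s\notin(1,2]$ a.s. Whatever countable family of steady states is chosen, with probability at least $1/2$ the path merges with none of them, and neither its capital nor its slack vanishes on average. Since $f$ is strictly increasing, the example also shows that the exceptional set in Proposition 5.3 can be nonempty.
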